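# STEEPNESS AND THE NUMBER OF PENALTY FUNCTION MAXIMIZATIONS IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Evans and Gould solve stable programs by driving the exponent of a penalty function to infinity. We determine how far an adaptive choice of multiplier functions can replace a large exponent. The programs are convex, with $m$ constraints, data bounded by $1$ and a Slater margin of $1/2$. The methods are deterministic and learn about the program only from penalty function maximizers and the function values there. Suppose the multiplier functions at step $k$ are no steeper than $\exp(\alpha_k\xi)$, where $\alpha_1\le\dots\le\alpha_N$. For small $\varepsilon$ and $m\ge\varepsilon^{-12}$, the condition

$$\sum_{k=1}^N\left(\varepsilon+\alpha_k^{1/3}+\alpha_k\right)\ \gtrsim\ \frac{\log m}{\varepsilon}$$

is necessary and sufficient, up to absolute constants, for guaranteeing an $\varepsilon$-solution. Linear programs show the necessity, and a new rule for weighting exponential penalties shows the sufficiency.

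## I. Introduction

We study the program

$$(P_0)\qquad \max f(x)\quad\text{subject to}\quad g_j(x)\le 0,\ \ j=1,\dots,m,\qquad x\in X,$$

through the maximizers over $X$ of penalty functions

$$f(x)-\sum_{j=1}^m\lambda_j(g_j(x)).\tag{1.1}$$

Evans and Gould [7] take $\lambda_j(\xi)=\beta[h(\xi+\delta)]^\alpha$. Under stability and growth assumptions, they prove that large exponents $\alpha$ yield approximate solutions. They also suggest, in their Section II, that past maximizations should guide the choice of later multiplier functions. This raises a quantitative question: if the exponents are limited, how many maximizations does the best such strategy need?

Two strategies are classical. With linear multiplier functions, multiplicative weights needs $O(\varepsilon^{-2}\log m)$ maximizations [2], and Klein and Young [11] proved a lower bound of this order. With exponent $\alpha$, the exponential multiplier method [15] needs $O(1+(\alpha\varepsilon)^{-1}\log m)$, by the analysis of Bregman proximal steps [5].

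The better of these two bounds is not the answer. Consider deterministic methods on the normalized convex programs of Section II, with $\varepsilon$ small and $m\ge\varepsilon^{-12}$. We show that the optimal number of maximizations with steepness at most $\alpha$ has the following order.

| Steepness | Number of maximizations |
|---|---|
| $0\le\alpha\le\varepsilon^3$ | $\varepsilon^{-2}\log m$ |
| $\varepsilon^3\le\alpha\le1$ | $\alpha^{-1/3}\varepsilon^{-1}\log m$ |
| $\alpha\ge1$ | $1+\alpha^{-1}\varepsilon^{-1}\log m$ |

At $\alpha=\varepsilon$, for example, both classical bounds are $\varepsilon^{-2}\log m$, whereas the true order is $\varepsilon^{-4/3}\log m$.

Section III proves the lower bound for every nondecreasing schedule of steepness limits and for arbitrary multiplier functions within those limits. The hard programs can be made to satisfy the hypotheses of [7]. Section IV attains the bound with $h=\exp$. Section V draws consequences for [7] and discusses related work.

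We use the following notation.

a) $e$ is the vector of ones in $R^m$. Products, powers, exponentials and positive parts of vectors are taken coordinatewise.

b) For $y\ge0$, $y(B)=\sum_{j\in B}y_j$ and $|y|=\sum_j y_j$. The Euclidean norm is $\|\cdot\|$.

c) $S_b=\{x\in X: g(x)\le b\}$ and $f_{\sup}(b)=\sup\{f(x):x\in S_b\}$.

d) As in [7], an $\varepsilon$-solution is a point $x\in S_0$ with $f(x)\ge f_{\sup}(0)-\varepsilon$.

e) $\psi(\alpha)=\varepsilon+\alpha^{1/3}+\alpha$ and $\Psi=\sum_{k=1}^N\psi(\alpha_k)$.

## II. Multiplier Functions of Limited Steepness

We call $(P_0)$ *regular* if the following conditions hold.

C-1. $X\subset R^n$ is compact and convex, $f$ is concave, each $g_j$ is convex, and all are continuous on $X$.

C-2. $|f|\le1$ and $|g_j|\le1$ on $X$.

C-3. $S_{-e/2}$ is nonempty.

The dimension $n$ is unrestricted. The function $t\mapsto f_{\sup}(te)$ is concave and nondecreasing on $[-1/2,\infty)$, with values in $[-1,1]$. Hence

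$$0\le f_{\sup}(t'e)-f_{\sup}(te)\le 8(t'-t),\qquad -1/4\le t\le t'.\tag{2.1}$$

Thus regular programs are stable, with a common modulus.

**Definition:** A continuously differentiable function $\lambda$ with $\lambda'>0$ on $[-1,1]$ has *steepness at most* $\alpha$ if

$$\lambda'(\xi)\le \exp(\alpha|\xi-\xi'|)\,\lambda'(\xi')\qquad\text{for all }\xi,\xi'\in[-1,1].$$

**Example 1:** For $w>0$, the function $w[\exp(\alpha(\xi+\delta))-1]/\alpha$ has steepness at most $\alpha$. Up to an additive constant, it has the form of the first example in [7]. For $\alpha=0$ we read it as $w(\xi+\delta)$.

**Example 2:** For $K>1$, $\delta\ge0$ and $\alpha\ge1$, the power $\beta[1+(\xi+\delta)/K]^\alpha$ of [7] has steepness at most $(\alpha-1)/(K-1)$. So small steepness is compatible with the requirement $\alpha\ge1$ made there.

**Example 3:** Let $h$ be twice continuously differentiable, with $h,h'>0$ on $[-1,2]$. For $\alpha\ge1$ and $0\le\delta\le1$, the function $\beta[h(\xi+\delta)]^\alpha$ has steepness at most $C_h\alpha$, where $C_h$ depends only on $h$.

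**Definition:** A *schedule* is a sequence $0\le\alpha_1\le\dots\le\alpha_N$, with $N\ge1$. A *method* with this schedule is given $X$, $m$ and $\varepsilon$, and proceeds as follows.

i) At step $k$ it chooses functions $\lambda_{k1},\dots,\lambda_{km}$ of steepness at most $\alpha_k$.

ii) It receives a maximizer $x_k$ of the corresponding function (1.1) over $X$, together with $f(x_k)$ and $g(x_k)$.

iii) After step $N$ it names a point $\hat x\in X$.

Each choice is a deterministic function of the earlier answers, and there is no other access to $f$ or $g$.

The multiplier functions need not be convex, and they may vary freely with $j$ and $k$. The point $\hat x$ need not be a convex combination of maximizers. Computation between the steps is not counted.

## III. Programs That Resist Every Choice of Multipliers

Throughout this section we fix a method and assume

$$0<\varepsilon\le\varepsilon_0,\qquad m\ge\varepsilon^{-12},\qquad \varepsilon\Psi\le c\log m,\tag{3.1}$$

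where $\varepsilon_0,c\in(0,1)$ are sufficiently small absolute constants. In particular, $N\le\varepsilon^{-2}\log m$. Put $\Gamma=(\log m)/72$. Taking $\varepsilon_0$ small makes $m$ and $\Gamma$ as large as we need.

Let $\Delta$ be the unit simplex in $R^{N+2}$. Our programs have the form

$$X=\Delta\times[0,3/4],\qquad f(p,t)=-t,\qquad g(p,t)=\sum_{l=1}^{N+2}p_lu_l-te,\tag{3.2}$$

with columns $u_l\in[-1/4,1/4]^m$. They are regular, since $g\le-e/2$ when $t=3/4$.

We shall arrange that the $k$th maximizer uses only the first $k$ columns, while a single probability vector certifies that all of the first $N$ columns are poor. The first lemma is the familiar extreme point argument of discrepancy theory; compare [3].

**LEMMA 3.1:** Let $A$ be a set of at most $q$ vectors in $R^m$, and let $0<s\le1$.

i) There is a $\chi\in[0,1]^m$, with at most $q$ entries outside $\{0,1\}$, such that $\langle a,\chi\rangle=s\langle a,e\rangle$ for all $a\in A$.

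ii) There is a $\sigma\in[-1,1]^m$, with at most $q$ entries outside $\{-1,1\}$, that is orthogonal to $A$.

**PROOF:** The equations in i) cut out a polytope in the cube, and this polytope contains $se$. At any of its vertices, at least $m-q$ coordinates are $0$ or $1$. For ii), take $s=1/2$ and $\sigma=2\chi-e$. Q.E.D.

Next we divide the steps into groups. Each group will use its own block of constraints.

**LEMMA 3.2:** The set $\{1,\dots,N\}$ can be split into intervals $I$, called *runs*, each with parameters $\theta\in(0,1]$ and $r\in(0,1/8]$, so that the numbers

$$\pi_I=\frac{24\varepsilon}{r\theta},\qquad d_k=\theta^2+\frac{16\alpha_kr}{\theta}\quad(k\in I)$$

have the following properties:

i) $r\ge192\varepsilon$, and $r$ does not increase from one run to the next;

ii) $d_k\le\Gamma$ for each $k$, and $\sum_{k\in I}d_k\le2\Gamma$ for each run;

iii) $\sum_I\pi_I\le1$.

**PROOF:** For an integer $i$, put $(\theta,r)=(2^i,1/8)$ if $i\le0$, and $(\theta,r)=(1,8^{-i-1})$ if $i\ge0$. The corresponding value $\pi(i)=24\varepsilon/(r\theta)$ is $192\varepsilon\,2^{-i}$ or $192\varepsilon\,8^i$, respectively.

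The integers with $\pi(i)\le1/8$ form an interval $[i_-,i_+]$ containing $0$. On this interval $r\ge192\varepsilon$, and

$$\sum_{i=i_-}^{i_+}\pi(i)<\frac12,\qquad \pi(i_-)>\frac1{16},\qquad \pi(i_+)>\frac1{64}.$$

Define the *type* of step $k$ to be the least $i\in[i_-,i_+]$ with $\alpha_k\le8^i$, or $i_+$ if there is none. Give each step the parameters of its type. Types are nondecreasing in $k$, which proves i).

For a step of type $i$,

$$\pi(i)d_k=24\varepsilon\left(\frac\theta r+\frac{16\alpha_k}{\theta^2}\right).$$

If $i=i_-$, then $\theta/r<8\cdot3072\,\varepsilon$. If $i>i_-$, then $\alpha_k>8^{i-1}$, so $\theta/r\le16\alpha_k^{1/3}+64\alpha_k$. Moreover, either $\theta=1$ or $\alpha_k\le\theta^3$, so $\alpha_k/\theta^2\le\alpha_k+\alpha_k^{1/3}$. Thus, for an absolute constant $C_1$,

$$\pi(i)d_k\le C_1\varepsilon\,\psi(\alpha_k).\tag{3.3}$$

If $\alpha_k\le8^i$, then $d_k\le3\le\Gamma$. Otherwise $i=i_+$, and (3.3) gives $d_k\le64C_1c\log m\le\Gamma$.

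Within each type, close a run as soon as its sum of $d_k$ reaches $\Gamma$, or when the type ends. Then ii) holds. Every run except possibly the last of its type has sum at least $\Gamma$. By (3.3),

$$\sum_I\pi_I\le\frac12+\frac{C_1\varepsilon\Psi}{\Gamma}\le\frac12+72C_1c\le1.$$

Q.E.D.

We now construct the columns and the answers together. Put $\gamma=\varepsilon/N$. Fix $J$ disjoint *blocks* in $\{1,\dots,m\}$, each of size $L$, where

$$J=\lceil2N^2\varepsilon^{-2}\exp\Gamma\rceil,\qquad L=\lceil16N^2\varepsilon^{-1}\exp(2\Gamma)\rceil.$$

There is room for them, because

$$JL\le128N^4\varepsilon^{-3}m^{1/24}\le128(\log m)^4m^{23/24}\le m.$$

Suppose the method has chosen its functions for step $k$, which lies in a run with parameters $\theta,r$. Put

$$\Lambda_k=\exp(4\alpha_kr),\qquad s_k=\Lambda_k^{-4/\theta}.$$

Let $W_k$ consist of the vectors $w$ with entries

$$w_j=\exp(-2\alpha_kr)\,\lambda_{kj}'(-i\varepsilon),$$

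one for each $i=0,\dots,\lfloor3/(4\varepsilon)\rfloor$. There are at most $1/\varepsilon$ of them. Carry out the following operations.

**a. The block.** If $k$ begins a run, assign to that run a block $B$ that has been neither assigned nor marked. Let $\phi_k$ be the indicator vector of $B$, and let $\mu_k=\phi_k/L$. If $k$ does not begin a run, put $\phi_k=\phi_{k-1}^+$ and $\mu_k=\mu_{k-1}^+$.

In either case, let $T_k$ be the union of the blocks that are still unassigned. *Mark* each block $B'\subset T_k$ such that

$$w(B')>\gamma\,w(T_k)/\Lambda_k\quad\text{for some }w\in W_k.$$

Since $\Lambda_k\le\exp\Gamma$, at most $N^2\varepsilon^{-2}\exp\Gamma$ blocks are marked over all steps. So a block is always available.

**b. Thinning.** Obtain $\chi_k$ from Lemma 3.1 i), with $s=s_k$, applied to the vectors

$$w\phi_k\ \ (w\in W_k),\qquad \mu_k,\qquad \mu_k^2,\qquad \mu_kv_i\ \ (i<k\text{ in this run}).$$

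Here the $v_i$ come from operation d at earlier steps. Put $\phi_k^+=\phi_k\chi_k$ and $\nu_k=\mu_k\chi_k/s_k$.

**c. Signs.** Obtain $\sigma_k$ from Lemma 3.1 ii), orthogonal to

$$w\phi_k^+\ \ (w\in W_1\cup\dots\cup W_k),\qquad \nu_k,\qquad\nu_k^2,\qquad\nu_k\phi_k^+,\qquad\nu_kv_i\ \ (i<k\text{ in this run}).$$

Put $\mu_k^+=\nu_k(e+\theta\sigma_k)$. The lists in b and c each have at most $2N/\varepsilon$ members.

**d. The column and the answer.** Define

$$v_k=r\left(\phi_k^+\sigma_k-\frac\theta4\phi_k\right),\qquad u_k=v_k-(N+1-k)\gamma e.$$

Answer with a maximizer of the $k$th penalty function on the face

$$X_k=\{(p,t)\in X: p_l=0\text{ for }l>k\}.$$

This point and its function values depend only on $u_1,\dots,u_k$.

After step $N$, each of $u_{N+1}$ and $u_{N+2}$ will be set to $0$ or $5\varepsilon e$. We call any such choice a *completion*. For $k\le N$, the entries of $u_k$ have absolute value at most $5r/4+\varepsilon\le1/4$. Hence every completion is a program of the form (3.2).

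**LEMMA 3.3:** There is a probability vector $\mu$ with $\langle\mu,u_k\rangle\ge5\varepsilon$ for $k=1,\dots,N$.

**PROOF:** Consider one run $I$. The conditions in b and c imply that $\nu_k$ and $\mu_k^+$ are probability vectors on its block. They also give

$$\langle\mu_k^+,v_i\rangle=\langle\nu_k,v_i\rangle=\langle\mu_k,v_i\rangle\qquad(i<k,\ i\in I).\tag{3.4}$$

Using $\chi_k^2\le\chi_k$ and $\langle\nu_k^2,\sigma_k\rangle=0$, we obtain

$$\|\nu_k\|^2\le\|\mu_k\|^2/s_k,\qquad\|\mu_k^+\|^2\le(1+\theta^2)\|\nu_k\|^2.$$

Now $(1+\theta^2)/s_k\le\exp d_k$. By Lemma 3.2 ii), $\|\nu_k\|^2\le\exp(2\Gamma)/L$ throughout the run.

Let $E_k$ be the set of coordinates at which $\sigma_k$ is not $\pm1$, or at which some $\chi_i$ with $i\le k$, $i\in I$, is neither $0$ nor $1$. It has at most $4N^2/\varepsilon$ elements. The Cauchy–Schwarz inequality and the choice of $L$ give $\nu_k(E_k)\le1/2$.

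At any coordinate outside $E_k$ where $\nu_k$ is positive, both $\phi_k^+$ and $\sigma_k^2$ equal $1$. Therefore

$$\frac{\langle\mu_k^+,v_k\rangle}{r}=\langle\nu_k\phi_k^+,\sigma_k\rangle+\theta\langle\nu_k,\phi_k^+\sigma_k^2\rangle-\frac\theta4\langle\mu_k^+,\phi_k\rangle\ge0+\frac\theta2-\frac\theta4.$$

Let $\mu^I$ be the last vector $\mu_k^+$ of the run. By (3.4), $\langle\mu^I,v_k\rangle\ge r\theta/4$ for every $k\in I$. For $k\notin I$ the inner product is zero, since the blocks are disjoint.

Take $\mu=\sum_I\pi_I\mu^I/\sum_I\pi_I$. Lemma 3.2 iii) gives $\langle\mu,v_k\rangle\ge6\varepsilon$ for all $k\le N$. Finally, $u_k\ge v_k-\varepsilon e$. Q.E.D.

**LEMMA 3.4:** In every completion, each maximizer of the $k$th penalty function over $X$ lies in $X_k$. In particular, all the answers given above are valid.

**PROOF:** Fix $(p,t)\in X$ and put $y_j=\lambda_{kj}'(g_j(p,t))>0$. If weight is moved from $p_l$ to $p_k$, the penalty function changes at the rate $\langle y,u_l-u_k\rangle$. It suffices to show that this rate is positive whenever $l>k$.

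Let $B,\theta,r$ belong to the run containing $k$, and write $\Lambda=\Lambda_k$ and $s=s_k$. The vectors $v_i$ from earlier runs vanish on $B\cup T_k$. By Lemma 3.2 i), every column is therefore bounded in absolute value by $5r/4+\varepsilon$ on $B\cup T_k$. With $i=\lfloor t/\varepsilon\rfloor$, it follows that $|g_j(p,t)+i\varepsilon|\le2r$ there. The steepness limit now provides a $w\in W_k$ such that

$$w_j\le y_j\le\Lambda w_j,\qquad j\in B\cup T_k.\tag{3.5}$$

First let $l>k$ be in the same run. Then $\phi_l^+\le\phi_l\le\phi_k^+$. By c, $w$ is orthogonal to both $\phi_l^+\sigma_l$ and $\phi_k^+\sigma_k$. On $B$, the vector $y-\frac{1+\Lambda}2w$ is bounded in absolute value by $\frac{\Lambda-1}2w$. Using b for the final equality, we get

$$\langle y,\phi_l^+\sigma_l-\phi_k^+\sigma_k\rangle\ge-(\Lambda-1)\langle w,\phi_k^+\rangle=-(\Lambda-1)s\langle w,\phi_k\rangle.$$

Also,

$$\frac\theta4\langle y,\phi_k-\phi_l\rangle\ge\frac\theta4\langle w,\phi_k-\phi_k^+\rangle=\frac\theta4(1-s)\langle w,\phi_k\rangle.$$

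Bernoulli's inequality gives $1/s=\Lambda^{4/\theta}\ge1+\frac4\theta(\Lambda-1)$, so the two right-hand sides have a nonnegative sum. The same estimates hold with $\phi_l$ and $\phi_l^+$ replaced by zero. We conclude that

$$\langle y,v_l-v_k\rangle\ge0\quad(l>k\text{ in the same run}),\qquad\langle y,v_k\rangle\le0.\tag{3.6}$$

For $l>k$ in the same run, (3.6) gives $\langle y,u_l-u_k\rangle\ge\gamma|y|>0$.

Next let $l$ belong to a later run, with block $B'$. That block lies in $T_k$ and was not marked at step $k$. By (3.5),

$$y(B')\le\Lambda w(B')\le\gamma w(T_k)\le\gamma|y|.$$

Hence $\langle y,v_l\rangle\ge-\gamma|y|/4$, and (3.6) gives $\langle y,u_l-u_k\rangle\ge\frac34\gamma|y|>0$.

Finally, if $l>N$, then $u_l\ge0$, while $\langle y,u_k\rangle\le-\gamma|y|<0$. Q.E.D.

**THEOREM 3.5:** There are absolute constants $c,\varepsilon_0>0$ such that, under (3.1), the following hold for every method with schedule $\alpha_1\le\dots\le\alpha_N$.

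i) On some regular linear program, with valid answers, the output satisfies $\hat x\notin S_{\varepsilon e}$ or $f(\hat x)<f_{\sup}(0)-\varepsilon$. In particular, it is not an $\varepsilon$-solution.

ii) The same $N$ answers are valid for two regular linear programs whose optimal values differ by at least $5\varepsilon$.

**PROOF:** Run the construction, and let $\hat x=(\hat p,\hat t)$ be the output. Choose $l\in\{N+1,N+2\}$ with $\hat p_l\le1/2$. Set $u_l=0$, and set the other final column to $5\varepsilon e$. The answers are valid by Lemma 3.4, and $f_{\sup}(0)=0$. By Lemma 3.3,

$$\max_jg_j(\hat x)\ge\langle\mu,g(\hat x)\rangle\ge\tfrac52\varepsilon-\hat t.$$

Thus either $\hat t>\varepsilon$ or some constraint value exceeds $\varepsilon$. This proves i).

Now set both final columns to $5\varepsilon e$. The answers remain valid. Every feasible point has $t\ge5\varepsilon$, so $f_{\sup}(0)\le-5\varepsilon$. This proves ii). Q.E.D.

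In [7] the maximization is over all of $R^n$, and our examples carry over to that setting. Choose $K$ larger than the Lipschitz constants of the affine functions in (3.2), and use

$$f-K\operatorname{dist}(\cdot,X),\qquad g_j+K\operatorname{dist}(\cdot,X).$$

A point outside $X$ now has a smaller objective and larger constraint values than its projection on $X$. For nondecreasing multiplier functions, the maximizers and $f_{\sup}$ are therefore unchanged, and an output outside $X$ gains nothing.

Every $S_b$ is compact, and $S_0$ is the closure of the set of strictly feasible points. So both stability criteria in Section II of [7] hold. The growth assumption of [7] holds as well, because the objective is nonpositive.

## IV. Attaining the Bound with Exponential Penalties

Let $(P_0)$ be regular, with $m\ge2$ and $0<\varepsilon\le1$. Following [7], we shift the constraints to obtain exact feasibility. Put

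$$\delta=\varepsilon/16,\qquad G(x)=g(x)+\delta e,\qquad V=f_{\sup}(-\delta e).$$

Then $|G_j|\le2$. Define

$$Z=\{z\ge0:|z|\le16\},\qquad F(y)=\max_{x\in X}[f(x)-\langle y,G(x)\rangle],$$

$$\Phi(x)=\min_{z\in Z}[f(x)-\langle z,G(x)\rangle]=f(x)-16\,\omega(x),\qquad\omega(x)=\max\{0,G_1(x),\dots,G_m(x)\}.$$

Weak duality and (2.1) give

$$F(y)\ge V\quad(y\ge0),\qquad\Phi(x)\le V-8\omega(x).\tag{4.1}$$

Consequently, any $x$ with $\Phi(x)\ge V-\varepsilon/2$ is an $\varepsilon$-solution. Indeed, $\omega(x)\le\delta$, so $x\in S_0$. Also $f(x)\ge V-\varepsilon/2\ge f_{\sup}(0)-\varepsilon$, by (2.1).

Let

$$D(z,z')=\sum_j\left[z_j\log(z_j/z_j')-z_j+z_j'\right],\qquad z_0=(16/m)e,\qquad H(z)=D(z,z_0).$$

On $Z$ we have $0\le H\le\Omega$, where $\Omega=16(1+\log m)$. We shall use Fenchel's inequality in the form

$$D(z,z')\ge\langle z,q\rangle-\langle z',\exp(q)-e\rangle,\qquad q\in R^m.\tag{4.2}$$

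Taking $q$ to be the indicator of $\{j:z_j>2z_j'\}$ gives

$$D(z,z')\ge|(z-2z')_+|.\tag{4.3}$$

The method works in *phases*. A phase has a tolerance $\eta\in(0,1]$ and a starting vector $y_0\ge0$, and it begins from $z_0$ and $Q_0=Z$. It uses consecutive steps of the schedule, which we renumber $k=1,2,\dots$. Step $k$ is as follows.

**a.** Put

$$\tau_k=\min\{1,\max\{\eta^2,\alpha_k^{2/3}\}\},\qquad w_k=(1-\tau_k)y_{k-1}+\tau_kz_{k-1}.$$

**b.** Obtain a maximizer $x_k$ of

$$f(x)-\sum_jw_{kj}\,\frac{\exp(\alpha_kG_j(x))-1}{\alpha_k}.$$

Write $G^k=G(x_k)$, and put

$$y_k=w_k\exp(\alpha_kG^k),\qquad\ell_k(z)=f(x_k)-\langle z,G^k\rangle,\qquad U_k=\min_{1\le i\le k}\ell_i(y_i).$$

**c.** Stop if $\min_{z\in Z}\max_{i\le k}\ell_i(z)\ge U_k-\eta$. Otherwise let $z_k$ minimize $H$ on

$$Q_k=\{z\in Z:\ell_i(z)\le U_k-\eta\ \text{ for all }i\le k\}.$$

If the phase does not stop, then $Q_k$ contains a strictly positive vector. Since $H$ has slope $-\infty$ at a zero coordinate, $z_k$ is strictly positive too. Thus all the weights $w_k$ are positive. The sets $Q_k$ decrease, and the optimality condition for $z_k$ yields

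$$D(z,z_k)\le H(z)-H(z_k),\qquad z\in Q_k.\tag{4.4}$$

Write $H_k=H(z_k)$ and $F_k=F(y_k)$. The sequence $H_k$ is nondecreasing.

**LEMMA 4.1:** For $k\ge1$ we have $F_k=\ell_k(y_k)$. If the phase stops at step $k$, then $U_k\le V+\eta$, and the answers determine a point $\bar x\in X$ with $\Phi(\bar x)\ge V-\eta$.

**PROOF:** Fix $x\in X$, and regard the penalty function as a function of the values $(f,G)$. It increases with $f$ and decreases with each $G_j$. By C-1 and the optimality of $x_k$, its value at

$$(1-s)\big(f(x_k),G^k\big)+s\big(f(x),G(x)\big),\qquad0\le s\le1,$$

is largest at $s=0$. Differentiating there gives $f(x)-\langle y_k,G(x)\rangle\le\ell_k(y_k)$. This proves the first claim.

At a stop, linear programming duality provides convex weights $p_i$ with $\sum_ip_i\ell_i\ge U_k-\eta$ on $Z$. By C-1, the point $\bar x=\sum_ip_ix_i$ has $\Phi(\bar x)\ge U_k-\eta$. The remaining claims follow from (4.1). Q.E.D.

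The next lemma is the key to the cube root. The curvature of the penalty is proportional to $w_k$, so it gives little help on coordinates where $z_{k-1}$ greatly exceeds $w_k$. We show that the growth of $H$ pays for all such coordinates.

**LEMMA 4.2:** Suppose $\alpha_k\le1$ for $k\le K$, and none of these steps stops the phase. Then

$$\sum_{k=1}^K\tau_k\,|(z_{k-1}-6w_k)_+|\le2\Omega.$$

**PROOF:** Put $\rho_k=1-(1-\tau_k)^3$, so that $\tau_k\le\rho_k\le3\tau_k$. Starting from $\bar z_0=0$ and $M_0=-16$, define

$$\bar z_k=(1-\rho_k)\bar z_{k-1}+\rho_kz_{k-1},\qquad M_k=(1-\rho_k)M_{k-1}+\rho_kH_{k-1}.$$

The sequence $M_k$ is nondecreasing and at most $\Omega$.

For $k\ge2$ we have $\alpha_{k-1}\le\alpha_k\le\tau_k$. Hence $y_{k-1}\ge\exp(-2\tau_k)w_{k-1}\ge(1-\tau_k)^2w_{k-1}$, and so

$$w_k\ge(1-\rho_k)w_{k-1}+\tau_kz_{k-1}.$$

Since $w_1\ge\tau_1z_0$, induction gives $3w_k\ge\bar z_k$.

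We claim that

$$|(z-2\bar z_k)_+|\le H(z)-M_k\qquad\text{for }z\in Q_{k-1},$$

where $Q_{-1}=Z$. For $k=0$ this follows from $|z|\le16$. For $k\ge1$, (4.3) and (4.4) give $|(z-2z_{k-1})_+|\le H(z)-H_{k-1}$. Average this inequality and the claim for $k-1$, with weights $\rho_k$ and $1-\rho_k$. Convexity of the positive part gives the claim for $k$.

Taking $z=z_{k-1}$, we find

$$\tau_k|(z_{k-1}-6w_k)_+|\le\rho_k(H_{k-1}-M_k)=(1-\rho_k)(M_k-M_{k-1})\le M_k-M_{k-1}.$$

The sum is at most $\Omega+16\le2\Omega$. Q.E.D.

**LEMMA 4.3:** Suppose none of the steps $1,\dots,K$ stops the phase.

i) If all these steps have $\alpha_k\le1$, and $F(y_0)\le V+2\eta$, then $\sum_{k\le K}\sqrt{\tau_k}\le512\,\Omega/\eta$.

ii) If all these steps have $\alpha_k>1$, then $\sum_{k\le K}\alpha_k\le\Omega/\eta$, for any $y_0$.

**PROOF:** i) Put $P_k=\langle y_k-w_k,G^k\rangle$. Since $\xi(\exp\xi-1)\ge\xi^2/3$ for $|\xi|\le2$,

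$$P_k\ge\tfrac13\alpha_k\langle w_k,(G^k)^2\rangle\ge0.\tag{4.5}$$

By Lemma 4.1 and the inequality $\ell_k\le F$,

$$F_k+P_k=\ell_k(w_k)\le(1-\tau_k)F_{k-1}+\tau_k\ell_k(z_{k-1}).$$

Also $\ell_k(z_k)\le F_k-\eta$. Together these give

$$\langle z_k-z_{k-1},G^k\rangle\ge\eta+\frac{1-\tau_k}{\tau_k}(F_k-F_{k-1})+\frac{P_k}{\tau_k}.$$

Let $b=1/128$, $a_k=b\sqrt{\tau_k}$ and $A_k=a_k(1-\tau_k)/\tau_k$. Apply (4.4), and then (4.2) with $q=a_kG^k$. Since $\exp\xi-1\le\xi+\xi^2$ for $|\xi|\le1$, we obtain

$$H_k-H_{k-1}\ge a_k\eta+A_k(F_k-F_{k-1})+R_k,\tag{4.6}$$

where

$$R_k=\frac{a_kP_k}{\tau_k}-a_k^2\langle z_{k-1},(G^k)^2\rangle.$$

If $\alpha_k<\eta^3$, then $a_k=b\eta$, and $R_k\ge-64a_k^2=-a_k\eta/2$.

If $\alpha_k\ge\eta^3$, then $\alpha_k=\tau_k^{3/2}$. By (4.5) and $b/3\ge6b^2$,

$$R_k\ge b^2\tau_k\langle6w_k-z_{k-1},(G^k)^2\rangle\ge-4b^2\tau_k|(z_{k-1}-6w_k)_+|.$$

The numbers $A_k$ are nonnegative and nonincreasing, with $A_1\le b/\eta$. Since $F_k\ge V$, summation by parts gives

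$$\sum_kA_k(F_k-F_{k-1})\ge-A_1(F_0-V)\ge-2b.$$

Summing (4.6) and applying Lemma 4.2, we conclude that

$$\frac{b\eta}2\sum_k\sqrt{\tau_k}\le\Omega+2b+8b^2\Omega\le2\Omega.$$

ii) Here $\tau_k=1$ and $w_k=z_{k-1}$. Use (4.4), then (4.2) with $q=\alpha_kG^k$, and the inequality $\exp\xi-1\le\xi\exp\xi$. This gives

$$H_k-H_{k-1}\ge\alpha_k\langle z_k-y_k,G^k\rangle=\alpha_k[F_k-\ell_k(z_k)]\ge\alpha_k\eta.$$

Now sum over $k$. Q.E.D.

**THEOREM 4.4:** There is an absolute constant $C$ with the following property. Let $m\ge2$ and $0<\varepsilon\le1$, and let a schedule satisfy $\varepsilon\Psi\ge C\log m$. Then some method with that schedule, using only the multiplier functions of Example 1, finds an $\varepsilon$-solution of every regular program, whichever maximizers are returned.

**PROOF:** Suppose first that the steps with $\alpha_k>1$ contribute at least $\Psi/2$. Ignore the other steps, and run one phase on these with $\eta=\varepsilon/2$. For such steps $\psi(\alpha_k)\le3\alpha_k$. If the phase never stopped, Lemma 4.3 ii) would give $\Psi/2\le6\Omega/\varepsilon$. This is false for large $C$, since $\Omega\le40\log m$.

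Otherwise, use the steps with $\alpha_k\le1$. Run phases with $\eta=1,\frac12,\frac14,\dots$, ending with the tolerance in $(\varepsilon/4,\varepsilon/2]$. Start the first phase at $y_0=0$, where $F(0)\le V+2$. Start each later phase at the vector $y_i$ that attained the final $U_k$ of the preceding phase. By Lemma 4.1, the hypothesis of Lemma 4.3 i) holds in every phase.

In these phases $\psi(\alpha_k)\le6\sqrt{\tau_k}$. A phase therefore uses at most $6(512\Omega/\eta+1)$ of the sum $\Psi$, including its stopping step. The reciprocals of the tolerances add up to less than $8/\varepsilon$, so all phases together use at most $25000\,\Omega/\varepsilon$. For large $C$ this is less than $\Psi/2$, and the last phase must stop.

In both cases Lemma 4.1 supplies a point with $\Phi(\bar x)\ge V-\varepsilon/2$, which is an $\varepsilon$-solution. Q.E.D.

## V. Comparison with Other Multiplier Methods

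Applying Theorems 3.5 and 4.4 to constant schedules gives the table in Section I.

**COROLLARY 5.1:** Let $0<\varepsilon\le\varepsilon_0$, $m\ge\varepsilon^{-12}$ and $\alpha\ge0$. The least number of steps of steepness at most $\alpha$ with which a method can guarantee an $\varepsilon$-solution of every regular program is, up to absolute constant factors,

$$1+\frac{\log m}{\varepsilon\,\max\{\varepsilon,\ \alpha^{1/3},\ \alpha\}}.$$

We can now say how much room there is for improving [7]. For regular programs, the argument of its Lemma 3.1 and Theorem 3.2 becomes explicit. Maximize

$$f(x)-\beta\sum_j\exp\big(\alpha(g_j(x)+\delta)\big),\qquad\delta=\frac\varepsilon{16},\quad\beta=\frac\varepsilon{2m},\quad\alpha=\frac{16}\varepsilon\log\frac{6m}\varepsilon.$$

At a solution of the shifted program, this function is at least $V-\varepsilon/2\ge f_{\sup}(0)-\varepsilon\ge-2$. At every infeasible point it is less than $-2$. A single maximization therefore gives an $\varepsilon$-solution.

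In the range of Corollary 5.1, this exponent has order $\varepsilon^{-1}\log m$. Theorem 3.5 shows that every successful schedule with all $\alpha_k\ge1$ has $\sum_k\alpha_k$ of at least that order. For such schedules, neither adaptive weights nor another choice of $h$ can reduce the total steepness by more than a constant factor. By Theorem 3.5 ii), the same limit applies to estimating $f_{\sup}(0)$ within $\varepsilon$ from the answers, and so to any refinement of the bounds in Section IV of [7] that uses only those answers. Below steepness $1$ the situation changes, since a step is then worth $\varepsilon+\alpha^{1/3}$ rather than $\alpha$.

The closest earlier lower bounds concern the two ends of the table. Klein and Young [11] treat linear multiplier functions for packing and covering problems. Aguirre and Ostrovskii [1] prove an $\Omega(1/N)$ bound for deterministic gradient methods on functions that are smooth relative to entropy, a factor $\log m$ below the corresponding upper bound. Dragomir et al. [6] had earlier ruled out acceleration for a specially constructed kernel. An exponential penalty maximization is an entropic proximal step on the dual function [15], so [1] is the gradient counterpart of our third row. To our knowledge, neither the upper nor the lower bound in the middle row was known, nor was the criterion for general nondecreasing schedules.

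Resisting constructions with ordered offsets go back to [14] and [9]. Our choice of an unmarked block is a block version of the choice of a light coordinate in [1]. The additional device in Section III is the joint use of signs and thinning. Signs with correlation $\theta$ cost $\theta^2$ in $\log\|\mu\|^2$, and hiding later columns costs a multiple of $\alpha/\theta$. These costs balance at $\theta=\alpha^{1/3}$.

The phases of Section IV have the form of Lan's accelerated level method [13], with entropy projections as in [4] and [16]. Lemma 4.3 ii) is the usual proximal estimate [5]. Proximal acceleration is due to Güler [8] in the Euclidean case, and the Bregman accelerations in [10] and [17] rest on a triangle scaling condition. Lemma 4.2 replaces that condition by a bound summed over the steps. Faster rates for matrix games, surveyed in [12], use products with both the matrix and its transpose, which our methods cannot form.

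We have not treated randomized methods. If the steepness limits are not monotone, Theorem 3.5 applies to their running maximum, and we do not claim that the resulting bound is sharp. Finally, the exponent $12$ has not been optimized. Some relation between $m$ and $\varepsilon$ is necessary, because for fixed $m$ cutting plane methods need only $O(\log(1/\varepsilon))$ maximizations [14].
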